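# A Subgradient Algorithm for Equilibrium and Fixed Point Problems with Unbounded Subgradients, and the Feasible Sets That Admit One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm, with one projection onto the feasible set per iteration, for finding a solution of an equilibrium problem that is also a fixed point of a continuous mapping in a real Hilbert space. The bifunction is upper semicontinuous in its first variable and convex in its second. We assume a Minty-type condition, which holds for every solvable problem with a pseudomonotone bifunction and a nonexpansive mapping. The ε-subgradients, taken relative to the feasible set, must exist but may be arbitrary and unbounded. The iterates converge strongly to a solution if the feasible set has an interior point. With logarithmically many extra subgradients at prescribed points, they do so on every set that has a core point and is separable in the norm the set itself induces. In a separable Hilbert space this class is the largest possible: on any other closed convex set, no deterministic or randomized method based on values and arbitrary ε-subgradients converges, even weakly, for all such problems.

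**AMS 2020 Mathematics subject classification:** 47J25, 65K15, 90C25, 90C33.

**Keywords.** Equilibrium problem, fixed point, unbounded subgradient, strong convergence, resisting oracle.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, $T:C\to C$ is a mapping with fixed point set $Fix(T)$, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The equilibrium problem reads
$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge0\quad\forall y\in C,\qquad EP(C,f)$$
and $Sol(C,f)$ is its solution set. We look for a point of $S:=Sol(C,f)\cap Fix(T)$. The bifunction is called

(i) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(ii) *pseudomonotone with respect to the solutions* if $f(y,x)\le0$ for all $x\in Sol(C,f)$ and $y\in C$;

(iii) *paramonotone* if $x\in Sol(C,f)$ and $f(x,y)=f(y,x)=0$ imply $y\in Sol(C,f)$.

Since $f(x,\cdot)$ will be convex only on $C$, its $\epsilon$-subdifferential is taken relative to $C$:
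$$\partial_\epsilon f(x,\cdot)(x):=\{w\in\mathcal H:\ \langle w,y-x\rangle\le f(x,y)+\epsilon\ \ \forall y\in C\}.\tag{1.1}$$

Extending the method of Santos and Scheimberg [15], Anh and Muu [2] studied the iteration
$$\begin{cases}w^k\in\partial_{\epsilon_k}f(x^k,\cdot)(x^k),\quad \alpha_k=\beta_k/\max\{\lambda_k,\|w^k\|\},\\ y^k=P_C(x^k-\alpha_kw^k),\quad x^{k+1}=\delta_kx^k+(1-\delta_k)T(y^k),\end{cases}\tag{1.2}$$
where $P_C$ is the metric projection. They take $T$ nonexpansive and make five assumptions:

- $A_1$: $f(x,\cdot)$ is convex on $C$;
- $A_2$: the sets (1.1) are nonempty for $\epsilon>0$;
- $A_3$: properties (ii) and (iii) hold;
- $A_4$: for $y\in C$, $f(\cdot,y)$ is defined and weakly upper semicontinuous on an open convex set $\Delta\supseteq C$;
- $A_5$: $S\ne\emptyset$.

Their Theorem 3.1 asserts strong convergence to a point of $S$, with no Lipschitz condition and no bound on $w^k$. (Our references are to the preprint version.)

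That statement is false, and its proof fails at two places. First, the inequality preceding their (3.16) needs $T(y^k)\in S$. In fact, for $f=0$, $w^k=0$ and $\delta_k=1/2$, scheme (1.2) iterates $(I+T)/2$, and Genel and Lindenstrauss [8] showed that such iterates need not converge in norm. Second, their Claim 2 uses $\alpha_k\ge\beta_k/\lambda_k$, which is wrong when $\|w^k\|>\lambda_k$.

The first difficulty has known remedies, such as viscosity terms [10] and Haugazeau's construction [3]. The second is usually avoided by assuming that the subgradients are bounded on bounded sets [1, 10, 15]. This is itself a condition of Lipschitz type, and it already excludes $f(x,y)=\sqrt x-\sqrt y$ on $[0,1]$.

More recent strongly convergent methods use more information about the problem. Those of Deng, Hu and Fang [4] and of Dinh, Thanh, Tuyen and Chen [6] dispense with monotonicity, but they solve convex subproblems and need a linesearch or a Lipschitz-type condition. The method of Díaz Millán [5] for monotone operators needs an oracle that approximately attains the Minty gap and has bounded outputs. For convex minimization, subgradient methods without Lipschitz continuity are studied in [9, 18]. We know of no earlier result that determines when the conclusion claimed in [2] can be reached under the hypotheses stated there.

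We settle this question in separable spaces. We construct a one-projection scheme that converges strongly for arbitrary $\epsilon$-subgradients whenever $C$ has an interior point or is *intrinsically separable* in the sense of Section 2. Its assumptions on $f$ and $T$ are weaker than those of [2]. Paramonotonicity is dropped, norm semicontinuity replaces weak semicontinuity, and pseudomonotonicity and nonexpansiveness are relaxed to a Minty-type condition with $T$ continuous. Under $A_1$–$A_5$ the limit is the point of $S$ nearest to the starting point. We then show that, on every other closed convex subset of a separable space, no method at all has the property claimed in [2].

When $C$ has no interior point, the scheme in general uses a sparse but exhaustive sequence of probes, and we claim no rate in that case.

Several ingredients have precedents. Our averaging step is a thresholded form of optimal quadratic averaging [7], used in the spirit of [3] and of shrinking projections [17]. The use of a ball to control normalized subgradients appears in [11, 13]. Lemma 2.1 follows the classical local boundedness argument for monotone operators (cf. [14]), and Lemma 2.2 is a variant of Minty's lemma. The negative result combines a resisting oracle [12] with a selection argument of the kind used for nonseparable dual spaces [16].

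Section 2 contains the assumptions, the scheme and two lemmas. Convergence is proved in Section 3, and the negative result in Section 4.

## 2 Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. We use the inequality
$$\|P_C(x)-y\|\le\|x-y\|\qquad\forall x\in\mathcal H,\ y\in C.\tag{2.1}$$

For a nonempty bounded closed convex set $U=-U$, put
$$X_U:=\bigcup_{n\ge1}nU,\qquad |h|_U:=\inf\{t>0:h\in tU\},\qquad \sigma_U(w):=\sup_{h\in U}\langle w,h\rangle .$$
Then $(X_U,|\cdot|_U)$ is a Banach space with closed unit ball $U$. Indeed, its Cauchy sequences converge in $\mathcal H$, and its closed balls are closed in $\mathcal H$. The functional $\langle w,\cdot\rangle$ has norm $\sigma_U(w)$ on $X_U$.

We call $c\in C$ a *core point* if for each $y\in C$ there is $s>0$ with $c-s(y-c)\in C$. For such a point let
$$U_c:=\{h:\ \|h\|\le1,\ c+h\in C,\ c-h\in C\}.$$
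Then $C-c\subseteq X_{U_c}$, and we call $|\cdot|_{U_c}$ the *intrinsic norm*. Any other core point can be written as $c'=(1-s)y+sc$ with $y\in C$ and $0<s<1$, so $sU_c\subseteq U_{c'}$. Different core points therefore give equivalent norms.

**Definition.** The set $C$ is *intrinsically separable* if it has a core point $c$ and the Banach space $X_{U_c}$ is separable.

Every separable set with nonempty interior in its closed affine hull has this property, and hence so does every finite-dimensional set. If $C$ is bounded and symmetric, its intrinsic norm is equivalent to its gauge. So the unit balls of $\ell^p$ in $\ell^2$ ($1\le p<2$) and of $L^p[0,1]$ in $L^2[0,1]$ ($2<p<\infty$) are intrinsically separable, although their interiors are empty. The unit ball of $L^\infty[0,1]$ and the compact cube $\{x\in\ell^2:|x_n|\le1/n\}$ are not. Neither is the positive cone of $\ell^2$, which has no core point.

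Our assumptions on the data are the following.

$B_1$. For $x\in C$, $f(x,x)=0$, $f(x,\cdot)$ is convex on $C$, and the set (1.1) is nonempty for every $\epsilon>0$.

$B_2$. For $y\in C$, $f(\cdot,y)$ is upper semicontinuous on $C$ in the norm topology.

$B_3$. $T$ is continuous.

$B_4$. The set $M:=\{p\in C:\ f(x,p)\le0\text{ and }\|T(x)-p\|\le\|x-p\|\ \ \forall x\in C\}$ is nonempty.

If (ii) holds and $T$ is nonexpansive, then $S\subseteq M$. Hence the hypotheses of [2] imply $B_1$–$B_4$.

The parameters satisfy
$$0<\beta_k\le\tfrac14,\quad\epsilon_k>0,\quad\sum_{k\ge1}\beta_k=\infty,\quad\sum_{k\ge1}\beta_k^2<\infty,\quad\sum_{k\ge1}\beta_k\epsilon_k<\infty.\tag{2.2}$$
Put
$$b_k:=\beta_1+\dots+\beta_k,\qquad\rho_k:=1/\log(2+b_k),\qquad\eta_k:=2\beta_k(\beta_k+\epsilon_k),$$
and let $j(k)$ be the largest power of two dividing $k$.

The scheme can be run with or without *probes*. With probes, fix a nonempty countable set $Q\subseteq C$ and list the pairs in $Q\times\{1,\frac12,\frac13,\dots\}$ as $(z^i,\delta_i)$, $i\ge1$. At the start of iteration $k=2^i$, compute $v^i\in\partial_{\delta_i}f(z^i,\cdot)(z^i)$ and store
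$$D_i:=\{x\in\mathcal H:\langle v^i,x-z^i\rangle\le\delta_i\}.$$
Without probes, put $D_i:=\mathcal H$. In both cases $M\subseteq D_i$. Write $T_0:=T$ and $T_i:=P_{D_i}$ for $i\ge1$; these projections are explicit.

**The scheme.** Choose $x^1\in C$ and put $d_1:=0$. For $k=1,2,\dots$, first compute
$$\begin{cases}
w^k\in\partial_{\epsilon_k}f(x^k,\cdot)(x^k),\qquad\alpha_k:=\beta_k/\max\{1,\|w^k\|\},\\[2pt]
r^k:=\sum_{0\le i\le\log_2k}2^{-i-1}\big(x^k-T_i(x^k)\big),\\[2pt]
g_k:=\sum_{0\le i\le\log_2k}2^{-i-1}\|x^k-T_i(x^k)\|^2,\\[2pt]
y^k:=P_C(x^k-\alpha_kw^k-\beta_kr^k),\qquad e_k:=d_k+\tfrac12\beta_kg_k-\eta_k.
\end{cases}\tag{2.3}$$
Then, with $j=j(k)$ and $s_k:=\|y^k-x^j\|^2$, set
$$\begin{cases}
t_k:=\min\Big\{1,\max\Big\{0,\dfrac{s_k+d_j-e_k-\rho_k}{2s_k}\Big\}\Big\}\quad(t_k:=0\text{ if }s_k=0),\\[6pt]
x^{k+1}:=(1-t_k)y^k+t_kx^j,\\[2pt]
d_{k+1}:=(1-t_k)e_k+t_kd_j+t_k(1-t_k)s_k.
\end{cases}\tag{2.4}$$

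All $x^k$ lie in $C$. The first $n$ iterations use $n$ projections onto $C$, $n$ values of $T$ and at most $n+\log_2n$ subgradients. They store $O(\log n)$ vectors.

The first lemma takes the place of a bound on the subgradients.

**Lemma 2.1** *Assume $B_1$ and $B_2$. Let $U=-U$ be nonempty, bounded, closed and convex, and let $u,y\in C$ satisfy $y+U\subseteq C$ and $f(u,y)<0$. Suppose that $u^n\in C$, $u^n\to u$, $0<\gamma_n\le-f(u,y)/2$ and $\xi^n\in\partial_{\gamma_n}f(u^n,\cdot)(u^n)$. Then there is $\kappa>0$ such that*
$$\langle\xi^n,u^n-y\rangle\ge\kappa\big(1+\sigma_U(\xi^n)\big)\quad\text{for all large }n.$$

*Proof.* Put $m_n:=\langle\xi^n,u^n-y\rangle$. By (1.1) and $B_2$, after discarding finitely many terms,
$$m_n\ge-f(u^n,y)-\gamma_n\ge-f(u,y)/4>0.$$
For $h\in U$, (1.1) also gives $\langle\xi^n,h\rangle\le m_n+f(u^n,y+h)+\gamma_n$. By $B_2$, the sequence $f(u^n,y+h)$ is bounded above. Since $U=-U$, the functionals $\langle\xi^n,\cdot\rangle/m_n$ are pointwise bounded on $X_U$. By the Banach–Steinhaus theorem, $\sigma_U(\xi^n)/m_n$ is bounded. So is $1/m_n$, and the assertion follows. □

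**Lemma 2.2** *Assume $B_1$ and $B_2$, and let probes be used. Then $C\cap\bigcap_iD_i\subseteq Sol(C,f)$ under either of the following conditions.*

$(P_1)$ *$C$ is intrinsically separable and $Q$ is dense in $C$ for the intrinsic norm.*

$(P_2)$ *$Q$ is norm dense in $C$, $f$ is jointly lower semicontinuous at each point $(x,x)\in C\times C$, and for some constant $K$,*
$$\|v^i\|\le K\big(1+\operatorname{dist}(0,\partial_{\delta_i}f(z^i,\cdot)(z^i))\big)\quad\forall i.$$

*Proof.* Let $\bar x\in C\cap\bigcap_iD_i$, and suppose that $f(\bar x,y)<0$ for some $y\in C$. Under $(P_1)$, take a core point $c$ and replace $y$ by $(1-s)y+sc$ with small $s>0$. By convexity we still have $f(\bar x,y)<0$, and now $y+U\subseteq C$ for $U:=sU_c$.

In both cases, $B_2$ gives $\tau\in(0,1)$ such that $u:=(1-\tau)\bar x+\tau y$ satisfies $f(u,y)<0$. Since $\bar x\in D_i$,
$$\langle v^i,z^i-u\rangle\ge\tau\langle v^i,z^i-y\rangle-(1-\tau)\delta_i\quad\forall i.\tag{2.5}$$

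Under $(P_1)$, choose $u^n\in Q$ with $|u^n-u|_U\to0$, and let $\xi^n$ be the vector computed for the pair $(u^n,1/n)$. By (2.5) and Lemma 2.1, for large $n$,
$$\sigma_U(\xi^n)\,|u^n-u|_U\ge\langle\xi^n,u^n-u\rangle\ge\tau\kappa\big(1+\sigma_U(\xi^n)\big)-1/n.$$
This is impossible once $|u^n-u|_U$ and $1/n$ are both less than $\tau\kappa$.

Under $(P_2)$, fix $\delta\in\{1,\frac12,\dots\}$ with $\delta<-\tau f(u,y)$. Choose $u^n\in Q$ with $u^n\to u$, and let $\xi^n$ be the vector computed for $(u^n,\delta)$. By (2.5), (1.1) and $B_2$,
$$\liminf_n\langle\xi^n,u^n-u\rangle\ge-\tau f(u,y)-\delta>0.$$
To reach a contradiction it suffices to show that $\{\xi^n\}$ is bounded.

Choose $r>0$ such that $f(x,z)\ge-\delta$ whenever $x,z\in C$ are within $2r$ of $u$. If $x\in C$ and $\|x-u\|\le r$, convexity and $f(x,x)=0$ give
$$f(x,z)+\delta\ge-(\delta/r)\|z-x\|\quad\forall z\in C.$$
By the Hahn–Banach sandwich theorem, some function $a+\langle w,z-x\rangle$ of $z$ lies above the right side on $\mathcal H$ and below the left side on $C$. Then $a\ge0$, $\|w\|\le\delta/r$ and $w\in\partial_\delta f(x,\cdot)(x)$. Hence $\|\xi^n\|\le K(1+\delta/r)$ for large $n$. □

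## 3 Convergence Analysis

**Theorem 3.1** *Assume $B_1$–$B_4$ and (2.2). The sequences $\{x^k\}$ and $\{y^k\}$ generated by (2.3)–(2.4) converge strongly to a point $\bar x\in Fix(T)$ such that*
$$\|\bar x-x^1\|^2+\|\bar x-p\|^2\le\|x^1-p\|^2\quad\forall p\in M.\tag{3.1}$$
*Moreover, $\bar x\in S$ in each of the following cases:*

(a) *$C$ has an interior point, or $\{w^k\}$ is bounded (no probes are needed);*

(b) *$C$ is intrinsically separable and the probes satisfy $(P_1)$;*

(c) *$f$ and the probes satisfy $(P_2)$.*

*In each case, if $T$ is nonexpansive and $f$ is pseudomonotone with respect to the solutions, then $\bar x=P_S(x^1)$.*

For sets with an interior point, and in case (b), nothing is required of the subgradients beyond (1.1). Case (c) covers continuous bifunctions on any separable $C$, provided the probe subgradients have nearly least norm. We divide the proof into four claims.

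**Claim 1.** For all $p\in M$ and all $k$,
$$\|x^k-p\|^2+d_k\le\|x^1-p\|^2.\tag{3.2}$$

*Proof of Claim 1.* The weights in (2.3) sum to at most one, so $\|r^k\|^2\le g_k$. Since $\|\alpha_kw^k\|\le\beta_k\le1/4$, we have $\|\alpha_kw^k+\beta_kr^k\|^2\le2\beta_k^2+\frac12\beta_kg_k$. By (2.1), for every $y\in C$,
$$\|y^k-y\|^2\le\|x^k-y\|^2-2\langle\alpha_kw^k+\beta_kr^k,x^k-y\rangle+2\beta_k^2+\tfrac12\beta_kg_k.\tag{3.3}$$

Let $p\in M$. Then $\alpha_k\langle w^k,p-x^k\rangle\le\beta_k\epsilon_k$. Expanding $\|T_i(x^k)-p\|^2\le\|x^k-p\|^2$ gives
$$2\langle x^k-T_i(x^k),x^k-p\rangle\ge\|x^k-T_i(x^k)\|^2,$$
so $2\langle r^k,x^k-p\rangle\ge g_k$. Thus (3.3) yields
$$\|y^k-p\|^2+e_k\le\|x^k-p\|^2+d_k.$$
By (2.4), with $j=j(k)\le k$,
$$\|x^{k+1}-p\|^2+d_{k+1}=(1-t_k)\big(\|y^k-p\|^2+e_k\big)+t_k\big(\|x^j-p\|^2+d_j\big).$$
Now (3.2) follows by induction.

**Claim 2.** The sequence $\{d_k\}$ has a finite limit $d$, and
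$$\sum_k\big(\beta_kg_k+\rho_kt_k+\|x^{k+1}-y^k\|^2\big)<\infty,\tag{3.4}$$
$$\|x^{k+1}-x^{j(k)}\|^2\le\max\{0,\ d_{k+1}-d_{j(k)}+\rho_k\}.\tag{3.5}$$

*Proof of Claim 2.* Write $j=j(k)$. We have $d_{k+1}=e_k+t_k(s_k+d_j-e_k)-t_k^2s_k$. If $t_k>0$, then $s_k+d_j-e_k\ge\rho_k+2t_ks_k$. Hence, for every $k$,
$$d_{k+1}\ge e_k+\rho_kt_k+t_k^2s_k=d_k-\eta_k+\tfrac12\beta_kg_k+\rho_kt_k+\|x^{k+1}-y^k\|^2.\tag{3.6}$$
So $d_k+\sum_{i<k}\eta_i$ is nondecreasing. It is bounded by (3.2), $B_4$ and (2.2). This gives the limit $d$, and summing (3.6) gives (3.4).

The left side of (3.5) equals $(1-t_k)^2s_k$, which is zero if $s_k=0$ or $t_k=1$. Otherwise the definition of $t_k$ gives $(1-2t_k)s_k\le e_k-d_j+\rho_k$. Adding the inequality $t_k^2s_k\le d_{k+1}-e_k$ from (3.6) proves (3.5).

**Claim 3.** Both sequences converge strongly to a point $\bar x\in Fix(T)\cap\bigcap_iD_i$ satisfying (3.1).

*Proof of Claim 3.* By (2.1) and (3.4), $\|y^k-x^k\|\le\beta_k+\beta_k\sqrt{g_k}\to0$ and $\|x^{k+1}-y^k\|\to0$. Hence $\|x^{k+1}-x^k\|\to0$.

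Fix a power of two $j$. The indices $k$ with $j(k)=j$ are the odd multiples of $j$. For each $n>j$, one of them satisfies $0\le n-(k+1)<2j$. Since the increments tend to zero and $\rho_k\to0$, (3.5) gives
$$\limsup_{n\to\infty}\|x^n-x^j\|^2\le\max\{0,d-d_j\}.\tag{3.7}$$
The right side tends to zero as $j\to\infty$ through the powers of two. Therefore $\{x^k\}$ is a Cauchy sequence. Let $\bar x\in C$ be its limit; then also $y^k\to\bar x$.

Taking $j=1$ in (3.7) gives $\|\bar x-x^1\|^2\le\max\{0,d\}$. If $d\le0$, then $\bar x=x^1$ and (3.1) is trivial. If $d>0$, then (3.1) follows by passing to the limit in (3.2).

Finally, for each $i\ge0$, (3.4) gives $\sum_{k\ge2^i}\beta_k\|x^k-T_i(x^k)\|^2<\infty$. Since $T_i$ is continuous and $\sum\beta_k=\infty$, we obtain $T_i(\bar x)=\bar x$.

**Claim 4.** In cases (a), (b) and (c), $\bar x$ solves $EP(C,f)$.

*Proof of Claim 4.* Cases (b) and (c) follow from Claim 3 and Lemma 2.2.

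For case (a), let $y\in C$ and $R:=\sup_k\|x^k-y\|$. Convexity gives $\|x^{k+1}-y\|^2\le\|y^k-y\|^2+R^2t_k$. Combining this with (3.3) and summing, we get
$$2\sum_{k=1}^n\alpha_k\langle w^k,x^k-y\rangle\le R^2+\sum_{k=1}^\infty\big(2\beta_k^2+\tfrac12\beta_kg_k\big)+R^2\sum_{k=1}^nt_k+2R\sum_{k=1}^n\beta_k\|r^k\|.\tag{3.8}$$
By (3.4), the monotonicity of $\rho_k$ and the Cauchy–Schwarz inequality,
$$\sum_{k=1}^nt_k=O\big(\log(2+b_n)\big),\qquad\sum_{k=1}^n\beta_k\|r^k\|=O\big(\sqrt{b_n}\big).\tag{3.9}$$
So the right side of (3.8) is $o(b_n)$.

Suppose that $f(\bar x,y)<0$. If $C$ has an interior point, convexity allows us to take $y$ in the interior. Let
$$N:=\{k:\epsilon_k\le-f(\bar x,y)/2\}.$$
By (2.2), $\sum_{k\notin N}\beta_k<\infty$. There is $\kappa>0$ such that
$$\langle w^k,x^k-y\rangle\ge\kappa\max\{1,\|w^k\|\}\quad\text{for all large }k\in N.$$
For interior $y$, this is Lemma 2.1 with $U$ a small ball. For bounded $\{w^k\}$, it holds because the left side is eventually at least $-f(\bar x,y)/4$, by (1.1) and $B_2$.

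Thus $\alpha_k\langle w^k,x^k-y\rangle\ge\kappa\beta_k$ for large $k\in N$, while every such term is at least $-R\beta_k$. The left side of (3.8) is then at least $2\kappa b_n-O(1)$, a contradiction. This proves Claim 4.

Under the last assumptions of the theorem we have $\bar x\in S\subseteq M$, and (3.1) shows that $\bar x$ is the unique point of $S$ nearest to $x^1$. □

**Remark.** The proof of (a) covers two further situations without probes.

1. Suppose that $C$ has nonempty interior in its closed affine hull. Replace $w^k$ by its component in the parallel subspace, and take for $U$ a small ball of that subspace.
2. Suppose that $f$ is defined on $C\times\Delta$ with $\Delta\supseteq C$ open, and that $B_2$ and the subgradient inequality for $w^k$ hold for all $y\in\Delta$. The proof of Lemma 2.1 then needs only $y+U\subseteq\Delta$, so $C$ may be arbitrary.

For monotone problems on sets with interior, unbounded subgradients do not spoil the usual order of the ergodic rate, up to logarithms.

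**Corollary 3.2** *Under the assumptions of Theorem 3.1, let $C$ be bounded with an interior point, let $f$ be monotone, let $T=I$, and use no probes. Put $a_n:=\sum_{k\le n}\alpha_k$ and $\hat x^n:=a_n^{-1}\sum_{k\le n}\alpha_kx^k$. Then*
$$\sup_{y\in C}f(y,\hat x^n)=O(\log b_n/b_n)\quad(n\to\infty),$$
*with a constant depending on the problem. For $\beta_k=\epsilon_k=1/(4\sqrt k\log(k+2))$, the bound is $O(\log^2n/\sqrt n)$.*

*Proof.* Here $r^k=0$. By (3.8) and (3.9), there is $K$ such that
$$\sum_{k\le n}\alpha_k\langle w^k,x^k-y\rangle\le K\log(2+b_n)\quad\forall y\in C.\tag{3.10}$$
For $y\in C$ and $w\in\partial_1f(y,\cdot)(y)$, monotonicity gives
$$\langle w^k,y-x^k\rangle\le\langle w,y-x^k\rangle+1+\epsilon_k.$$
Hence the lower semicontinuous convex function $y\mapsto\sup_k(\langle w^k,y-x^k\rangle-\epsilon_k)$ is finite on $C$. It is therefore continuous on the interior of $C$, and at most some $V\ge0$ on a closed ball in $C$ with center $c$ and radius $r>0$. This means that
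$$r\|w^k\|\le V+\epsilon_k+\langle w^k,x^k-c\rangle.$$
Since $\beta_k\le\alpha_k(1+\|w^k\|)$, (3.10) gives
$$rb_n\le(r+V)a_n+\sum_k\beta_k\epsilon_k+K\log(2+b_n).$$
Hence $b_n=O(a_n)$. Convexity and monotonicity give
$$a_nf(y,\hat x^n)\le\sum_{k\le n}\alpha_k\big(\langle w^k,x^k-y\rangle+\epsilon_k\big),$$
and (3.10) completes the proof. □

## 4 Sharpness of the Condition on the Feasible Set

In this section $\mathcal H$ is separable. We consider $T=I$ and $f(x,y)=\varphi(y)-\varphi(x)$, where $\varphi:C\to\mathbb R$ is convex, lower semicontinuous and has a minimizer.

These problems satisfy $A_1$–$A_5$ with $\Delta=\mathcal H$. Only the extension required in $A_4$ needs comment. Write $\mathcal H\setminus C$ as a union of closed balls $F_1,F_2,\dots$, and put $\varphi(x):=\min\{n:x\in F_n\}$ for $x\notin C$. Each sublevel set is then a finite union of closed convex sets, so $\varphi$ is weakly lower semicontinuous on $\mathcal H$.

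At step $k$, a *method on $C$* chooses a query point $q^k\in C$, a tolerance $\epsilon_k>0$ and an estimate $x^k\in\mathcal H$. These are measurable functions of a random seed and of the earlier answers. An *oracle* answers with $\varphi(q^k)$ and an element of $\partial_{\epsilon_k}f(q^k,\cdot)(q^k)$. The method may depend on $C$ in any way, so projections and memory are free.

**Theorem 4.1** *Suppose that $C$ is not intrinsically separable. For every method on $C$ and every $\theta\in(0,1)$, there are a convex lower semicontinuous $\varphi:C\to\mathbb R$ with a unique minimizer $z$, and an oracle for $\varphi$, such that $\mathbb P(x^k\rightharpoonup z)\le\theta$.*

Translate $C$ so that $0\in C$, and so that $0$ is a core point if there is one. We construct nonrandom continuous affine functions $h_1,h_2,\dots$, and put
$$\ell_0(x):=\|x\|,\qquad\ell_k:=1+2^{-k}+h_k\ \ (k\ge1),\qquad\psi_k:=\max_{0\le i\le k}\ell_i.$$

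In the *simulated run* of the method, the $k$th query is answered with the value of $\psi_k$ and the gradient of the first $\ell_i$ attaining it. The gradient of a norm at its kink is taken to be zero. The random queries $q^1,\dots,q^k$ of this run depend only on the seed and on $h_1,\dots,h_{k-1}$. We may therefore use their law when choosing $h_k$. We shall arrange that
$$\mathbb P\Big(\max_{j\le k}|h_k(q^j)|>2^{-k-2}\Big)\le2^{-k}\theta\quad\forall k,\tag{4.1}$$
and that, for some $p\in C$,
$$\|p\|\le\tfrac14,\qquad h_k(p)\le-2\ \ \forall k,\qquad\sup_kh_k(x)<\infty\ \ \forall x\in C.\tag{4.2}$$

**Claim 1.** Conditions (4.1) and (4.2) can be met if $C$ has no core point.

*Proof of Claim 1.* At stage $k$, choose $R$ so that the event $E:=\{\max_{j\le k}\|q^j\|\le R\}$ has probability at least $1-2^{-k-1}\theta$. The conditional mean
$$b:=\mathbb E\Big[\frac1k\sum_{j\le k}q^j\ \Big|\ E\Big]$$
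lies in $C$ and is not a core point. So there is $u^k\in C$ with $(1+s)b-su^k\notin C$ for every $s>0$. Put $\tau_k:=2^{-k-2}/(1+\|u^k\|)$.

Given $s>0$, separation provides a continuous affine function $h$ with $h\le0$ on $C$ and $(1+s)h(b)>sh(u^k)$. In particular $h(u^k)<0$, and we scale $h$ so that $h(u^k)=-2/\tau_k$. Then
$$\mathbb E\Big[\sum_{j\le k}|h(q^j)|\ \Big|\ E\Big]=-kh(b)\le2ks/\tau_k.$$
For small $s$, Markov's inequality shows that $h_k:=h$ satisfies (4.1).

Let $p:=\sum_k\tau_ku^k$. This is a countable convex combination of $0$ and the points $u^k$, so $p\in C$, and $\|p\|\le1/4$. Since $h_k\le0$ on $C$, we have $h_k(p)\le\tau_kh_k(u^k)=-2$, and (4.2) holds.

**Claim 2.** Conditions (4.1) and (4.2) can be met if $0$ is a core point and $X_U$ is not separable, where $U:=U_0$.

*Proof of Claim 2.* There are $\delta>0$ and an uncountable set $\Gamma_0\subseteq\frac14U$ whose points are more than $4\delta$ apart in $|\cdot|_U$. We construct nested uncountable sets $\Gamma_k$ along with the functions $h_k$.

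The gauge $|\cdot|_U$ is lower semicontinuous on $\mathcal H$ and finite on $C$. At stage $k$, choose $R$ so that $E:=\{\max_{j\le k}|q^j|_U\le R\}$ has probability at least $1-2^{-k-1}\theta$. Define a finite Borel measure on $RU$ and a linear map on $L^2(\nu)$ by
$$\nu(A):=\sum_{j\le k}\mathbb P(E\cap\{q^j\in A\}),\qquad J\xi:=\int\xi(x)\,x\,d\nu(x),$$
where the integral is taken in $\mathcal H$. Because $U$ is closed, convex and symmetric,
$$|J\xi|_U\le R\|\xi\|_{L^1(\nu)}\le R\sqrt k\,\|\xi\|_{L^2(\nu)}.$$
Since $\mathcal H$ is separable, so is $L^2(\nu)$, and the range $Z$ of $J$ is separable in $X_U$. Hence $Z+\delta U$ is covered by countably many $|\cdot|_U$-balls of radius $2\delta$. It therefore contains only countably many points of $\Gamma_0$.

For $m>0$, the set
$$W:=\{J\xi:\|\xi\|_{L^2(\nu)}\le m\}+\delta U$$
is convex, symmetric and weakly compact in $\mathcal H$, and $\Gamma_{k-1}\setminus W$ is uncountable. By separation, $\mathcal H\setminus W$ is covered by open half-spaces $\{x:\langle g,x\rangle<-2\}$ with $\sigma_W(g)\le2$. Countably many of them suffice, because $\mathcal H$ is separable. So for one such $g$ the set
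$$\Gamma_k:=\{x\in\Gamma_{k-1}:\langle g,x\rangle<-2\}$$
is uncountable. Put $h_k:=\langle g,\cdot\rangle$. Then
$$m\|h_k\|_{L^2(\nu)}+\delta\sigma_U(g)=\sigma_W(g)\le2.$$
In particular, $\mathbb E\big[1_E\sum_{j\le k}h_k(q^j)^2\big]\le4/m^2$. For large $m$, Chebyshev's inequality gives (4.1). Also $h_k(x)\le2|x|_U/\delta$ on $C$, a bound independent of $k$.

The weak closures of the sets $\Gamma_k$ are nested, nonempty and weakly compact. Any common point $p$ lies in $\frac14U\subseteq C$ and satisfies $h_k(p)\le-2$ for all $k$. Thus (4.2) holds.

**Claim 3.** Conditions (4.1) and (4.2) imply the theorem.

*Proof of Claim 3.* By (4.2), $\psi:=\sup_{i\ge0}\ell_i$ is finite, convex and lower semicontinuous on $C$, and $\psi(p)\le1/4$. Since $C$ is not a singleton, it contains a nondegenerate segment $\Sigma$ on which $\psi\le1/2$. For $z\in\Sigma$, put
$$\chi_z(x):=\tfrac12+\tfrac14\|x-z\|,\qquad\varphi_z:=\max\{\chi_z,\psi\}.$$
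The unique minimizer of $\varphi_z$ is $z$. Its oracle returns the gradient of the first function in the list $\chi_z,\ell_0,\ell_1,\dots$ that attains $\varphi_z$ at the query point. If none does, it uses the first one whose value is within the requested tolerance. This is a valid Borel oracle.

Let $G$ be the event that $|h_k(q^j)|\le2^{-k-2}$ for all $j\le k$ in the simulated run. By (4.1), $\mathbb P(G)\ge1-\theta$. On $G$, for $k>j$,
$$\ell_k(q^j)\le1+\tfrac58\,2^{-j}<1+\tfrac34\,2^{-j}\le\ell_j(q^j).$$
Hence $\psi(q^j)=\psi_j(q^j)>1$. Since $\|\cdot\|\le\psi$ and $\psi(z)\le1/2$, we also have
$$\chi_z(q^j)\le\tfrac58+\tfrac14\psi(q^j)<\psi(q^j).$$
By induction on $j$, on $G$ the run on $\varphi_z$ coincides with the simulated run, for every $z\in\Sigma$.

For the simulated run, the events $G\cap\{x^k\rightharpoonup z\}$, $z\in\Sigma$, are pairwise disjoint. There are uncountably many, so one has probability zero. For that $z$, the run on $\varphi_z$ converges weakly to $z$ with probability at most $\theta$. □

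**Corollary 4.2** *For a nonempty closed convex subset $C$ of a separable Hilbert space, the following are equivalent.*

1. *$C$ is intrinsically separable.*
2. *There is a countable set $Q\subseteq C$ such that scheme (2.3)–(2.4), with parameters (2.2), converges strongly to $P_S(x^1)$ for all $f$ and nonexpansive $T$ satisfying $A_1$–$A_5$ and all choices of subgradients in (1.1).*
3. *There are $\theta>0$ and a method on $C$ that, for every problem of this section and every oracle, converges weakly to a minimizer with probability greater than $\theta$.*

*Proof.* Theorem 3.1(b) shows that 1 implies 2. The scheme is a deterministic method on $C$, so 2 implies 3. Theorem 4.1 shows that 3 implies 1. □
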